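# Necessary and Sufficient Conditions for Off-Policy Evaluation in Arbitrarily Confounded Partially Observable Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

We study off-policy evaluation (OPE) in partially observable Markov decision processes (POMDPs) when the behavior policy is unknown and may use the hidden states, the observations and the entire past. Existing identification results exclude some of these dependences or require an instrument. We determine when policy values can be recovered without such restrictions.

For finite POMDPs with full support and a known bound on the number of states, the answer is the existence of *invariant bridge functions*, a property of the dynamics that can be decided in polynomial time. If they exist, one explicit formula gives the value of every history-dependent policy, for almost every behavior policy. If they do not, identification fails under every positive behavior policy, even when the dynamics are known. For almost every behavior policy, the law of the data reveals which case holds.

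For a generic POMDP with $d$ states, $k$ actions and $\ell$ possible outputs per step, the dichotomy becomes a sharp threshold. When $(k-1)(d-1)<k(\ell-1)$, logs of nine steps identify every policy value. Otherwise, logs of any fixed length identify none. We also give a spectral estimator with root-$n$ error uniformly over all policies, and a doubly robust minimax method for continuous spaces.

## 1 Introduction

Many sequential decisions in medicine, education and economics cannot be studied by experiment. A new policy must then be assessed from records of past decisions, which is the task of OPE. The people who made those decisions usually knew things that were not recorded, so the data are confounded.

POMDPs are a standard model for this situation, and their OPE theory has two branches. In one, the behavior policy sees the hidden state but ignores the observation (Tennenholtz et al., 2020; Shi et al., 2022; Bennett and Kallus, 2024). In the other, it sees the observations but not the hidden state (Uehara et al., 2023; Zhang and Jiang, 2025). A physician who examines the patient and also reads the chart belongs to neither. This leaves a basic question open: *when can policies be evaluated with no restriction on the information behind the logged actions?*

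We answer this question for finite POMDPs with full support.

First, we give a necessary and sufficient condition (Theorem 2). An invariant bridge function is a statistic of the next few steps whose mean, given the current state, is the same under every behavior policy. If all value functions have such bridges, all values are identified for almost every behavior policy. If one value function has none, that value is not identified under any positive behavior policy. The condition can also be refuted from the law of the logs.

Second, we find the exact threshold for generic identification (Theorem 3):
$$(k-1)(d-1)<k(\ell-1).$$
Below it, the only assumption needed on competing models is the bound $d$ on the number of states. This region includes POMDPs with more states than outputs.

Finally, we construct estimators. A spectral method attains the root-$n$ rate simultaneously for all history-dependent policies, with polynomial dependence on the effective horizon (Theorem 4). A minimax method handles continuous spaces under sufficient conditions (Theorem 5).

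The source of identification is the variation of the behavior policy itself. Mixtures of histories that carry the same state distribution may be treated differently. Their contrasts show how the behavior policy can move the data while the state distribution stays fixed, and we project those directions out.

### 1.1 Related Works

**OPE with unmeasured confounders.** Our starting point is Shi et al. (2022), who extended the tabular results of Tennenholtz et al. (2020) and Nair and Jiang (2021) using value and weight bridge functions. Further developments include Bennett and Kallus (2024), Miao et al. (2022), Lu et al. (2022) and Hong et al. (2023). Following Miao et al. (2018), these methods need a proxy that is independent of the action given the hidden state. Xu et al. (2023) use an instrument. Tien (2022) allows a confounded instrument, much as we use the past, but also needs such a proxy.

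For unconfounded logs, Jajoo (2026) and Luo et al. (2026) show that memory in the behavior policy can make OPE exponentially hard. Here memory supplies identification.

**Panel data with feedback.** Kasahara and Shimotsu (2009) and Hu and Shum (2012) identify latent dynamic models when choices are Markov. The closest work on unrestricted choices is by Bonhomme, Dano and Graham (2023, 2025). For time-invariant heterogeneity, they prove non-identification in binary choice models and characterize the moment conditions that are robust to feedback. Invariant bridge functions are the counterpart of those moments for an evolving state, and Lemma 1 parallels their characterization. Our theorems determine when such functions identify completely unknown dynamics, and how to learn them.

**Spectral learning and linear systems.** The recursion in Lemma 1 is a branching version of observability with unknown inputs (Basile and Marro, 1969). Recovering a system from the span of its trajectories follows the viewpoint of Willems et al. (2005). Our estimator adds a projection to spectral learning (Boots et al., 2011; Hsu et al., 2012), and its error propagation follows Hsu et al. (2012) and Jin et al. (2020).

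## 2 Problem Formulation

There are $k\ge2$ actions and $\ell\ge2$ outputs. The output $Y_t$ is everything recorded after action $A_t$, namely the reward and the next observation. An *environment* $E$ consists of a finite state space $\mathcal S$, an initial law $\nu$ and matrices
$$M_{ay}[s',s]=\Pr(Y_t=y,\ S_{t+1}=s'\mid S_t=s,\ A_t=a).$$
It has *full support* if $\nu>0$ and no $M_{ay}$ has a zero row. It is *factorized* if $M_{ay}=\operatorname{diag}(O(y\mid\cdot))\,T_a$ for an observation kernel $O$ and transition matrices $T_a$. Let $U_a$ be the $\ell\times|\mathcal S|$ matrix with rows $\mathbf 1^\top M_{ay}$.

A *word* $w$ is a finite sequence of action–output pairs. Let $M_w$ be the corresponding product, with later steps on the left. The probability of its outputs when its actions are imposed is
$$p^{\rm do}(w)=\mathbf 1^\top M_w\nu .$$
A target policy $\pi$ may use the whole observed history. It produces $w$ with probability $\pi(w)p^{\rm do}(w)$, where $\pi(w)$ is the product of its action probabilities. Its value is $J(\pi)=\mathbb E_\pi\sum_{t\ge0}\gamma^t r(A_t,Y_t)$, with $r\in[0,1]$ and $\gamma\in(0,1)$.

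Two environments are *equivalent* if they have the same $p^{\rm do}$. This holds exactly when they assign the same values for all $\pi$ and $r$. To see that values determine $p^{\rm do}$, reward a single action $a^*$. Compare two policies that play the actions of $w$ and then avoid $a^*$, except that one plays $a^*$ once immediately after seeing $w$. Their values differ by $\gamma^{|w|}p^{\rm do}(w)$.

**Behavior policies.** The data are logs of $L$ steps. A logged action may depend on all present and past states, all past actions and outputs, and private randomness. Given all of this and $A_t$, the pair $(Y_t,S_{t+1})$ follows $M$. An environment *fits* the logs if some behavior policy in it produces their law.

**Flows.** A *flow of depth $n$* is a family of vectors $z(h,a)\in\mathbb R^{\mathcal S}$, indexed by words $|h|<n$ and actions, such that
$$\sum_b z(hay,b)=M_{ay}\,z(h,a)\qquad(|h|<n-1).$$
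Entries may be negative. The *root* of the flow is $\sum_a z(\emptyset,a)$. Its *trace* is the vector $p(hay)=\mathbf 1^\top M_{ay}z(h,a)$, indexed by words of length $n$. Root and trace have the same sum of entries. Let $\mathcal L_n$ be the space of all traces and $\mathcal N_n$ the space of traces of flows with root zero.

The following facts are immediate.

- **(F1)** Let $C$ be an event determined before $A_t$ is chosen. The vectors $\Pr(C,\text{ the log from time }t\text{ reads }ha,\ S_{t+|h|}=\cdot)$ form a flow. Conversely, a nonnegative flow with root $\nu$ is generated by the policy $\pi^b(a\mid h,s)\propto z(h,a)[s]$.
- **(F2)** Keeping only the branch with first action $a$ gives a flow with root $z(\emptyset,a)$.
- **(F3)** The part of a flow below the word $w=hay$ is a flow with root $M_{ay}z(h,a)$ and trace $p(w\,\cdot)$.
- **(F4)** Place a flow with root zero and trace $p$ below $w$, and put zeros elsewhere. The result is a flow with root zero and trace $e_w\otimes p$.
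- **(F5)** Playing one fixed action from any root $x$ gives a flow. Its trace equals $\mathbf 1^\top M_wx$ on words that use only this action, and zero elsewhere.

By (F1), every behavior policy has the same log law as a table $\pi^b(a\mid h,s)$. We call it *positive* if all entries are positive. "Almost every behavior policy" refers to Lebesgue measure on these tables. Under full support, positive policies have strictly positive flows.

**Observable matrices.** Fix a time $t$ and a window length $m\ge1$. Let $X$ be a finite summary of what was recorded before time $t$. For words $w$ of length $m$, define
$$P_a[w,x]=\Pr(X=x,\ A_t=a,\text{ the log from time }t\text{ reads }w),$$
$$P_{ay}[w,x]=\Pr(X=x,\text{ the log from time }t\text{ reads }ayw).$$
Let $p_0$ be the law of the first $m$ steps. In the analysis we also use the hidden matrix $Z_a[s,x]=\Pr(X=x,S_t=s,A_t=a)$. By (F1)–(F3), for every weight vector $c$,
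$$P_ac\ \text{ and }\ P_{ay}c\ \text{ are traces of flows with roots }\ Z_ac\ \text{ and }\ M_{ay}Z_ac. \tag{1}$$

## 3 One-Step Revealing POMDPs

We first explain the idea when every $U_a$ is injective and $m=1$. The output under action $a$ then determines the distribution of states that received $a$, up to an unknown linear map. The difficulty is that this map differs between actions, so the treatment groups cannot be compared.

Suppose $P_ac=0$. Injectivity gives $Z_ac=0$, so by (1) the vector $P_{ay}c$ is the trace of a flow with root zero. Such a contrast only moves state mass from one action to another. It therefore shows how the same states appear under different actions. We collect these contrasts in
$$\mathcal K=\sum_{a,y}P_{ay}(\ker P_a). \tag{2}$$

The next definition applies to any $m$ and any subspace $\mathcal K$. A superscript $+$ on a matrix denotes its pseudoinverse.

**Definition 1 (Coverage).** Let $\Pi$ be the orthogonal projector onto $\mathcal K^\perp$. *Coverage* holds if $\Pi p_0$ and the columns of every $\Pi P_{ay}$ lie in the range of $\Pi P_b$, for each action $b$.

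When $\mathcal K$ is computed from the log law, coverage is a property of that law alone. Our identification formula is
$$p^{\rm do}(w)=\mathbf 1^\top B_w\,\Pi p_0,\qquad B_{ay}=\Pi P_{ay}(\Pi P_a)^+. \tag{3}$$

**Proposition 1.** *Suppose every $U_a$ is injective, and let $\mathcal K$ be given by (2). Under any behavior policy, coverage implies (3).*

**Example 1 (Two clinicians).** There are two actions and two clinicians, whose treatment probabilities $\pi_1(1\mid s)$ and $\pi_2(1\mid s)$ differ at every hidden state. Patients may be assigned to clinicians according to their hidden initial state. Let $X$ include the clinician. Assume that every $U_a$ is injective, that the columns of each $Z_a$ belonging to either clinician have rank $|\mathcal S|$, and that $T_a=\sum_yM_{ay}$ is invertible for some $a$.

For this $a$ and any vector $x$, choose weights $c_i$ on clinician $i$ with $Z_ac_i=x$. Then $c_1-c_2\in\ker P_a$. The vector $\sum_yP_{ay}(c_1-c_2)$ is the trace of the flow $(DT_ax,-DT_ax)$, where $D=\operatorname{diag}(\pi_1(1\mid\cdot)-\pi_2(1\mid\cdot))$. These are all the flows of depth one with root zero, so $\mathcal K=\mathcal N_1$. Coverage follows because each $Z_b$ is onto. Formula (3) thus evaluates every policy without being told how the clinicians decide.

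## 4 OPE in General POMDPs

When one output does not reveal the state, we must look further ahead. The later actions are confounded too, so the behavior policy can imitate a change in the state distribution. We now determine exactly when this prevents identification.

### 4.1 Identification

**Definition 2 (Invariant bridge functions).** A function $g$ on words of length $m$ is an *invariant bridge function* for $f\in\mathbb R^{\mathcal S}$ if $g^\top p=f^\top x$ for every flow with trace $p$ and root $x$. An environment is *$m$-bridgeable* if every vector in
$$\mathcal V=\operatorname{span}\{M_w^\top\mathbf 1: w\text{ a word}\}$$
has such a function. It is *bridgeable* if this holds for some $m$.

By the comparison of policies in Section 2, $\mathcal V$ is the span of all value functions. The definition implies
$$\mathbb E[\,g(\text{next }m\text{ steps})\mid S_t\,]=f(S_t)\quad\text{under every behavior policy.}$$
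Under full support the two statements are equivalent, since every flow is then a difference of positive flows.

**Lemma 1 (Deciding bridgeability).** *The vectors with an invariant bridge function of length $m$ form the space $\mathcal W_m$ given by*
$$\mathcal W_0=\operatorname{span}\{\mathbf 1\},\qquad \mathcal W_{m+1}=\bigcap_a\sum_yM_{ay}^\top\mathcal W_m .$$
*These spaces increase, lie in $\mathcal V$, and are constant for $m\ge|\mathcal S|-1$. Moreover, $E$ is $m$-bridgeable if and only if every flow of depth $m$ with zero trace has its root in $\mathcal V^\perp$.*

Bridgeability can therefore be decided with polynomially many arithmetic operations. Ordinary observability takes a sum over actions in this recursion. Arbitrary confounding replaces that sum by an intersection.

Definition 2 involves the unknown dynamics, so we need an observable version. Fix $j\ge1$. For words $w$ of length $j$ and $w'$ of length $m$, let
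$$Q[ww',x]=\Pr(X=x,\text{ the log from time }t\text{ reads }ww').$$

**Definition 3 (Learnable bridge functions).** Consider all functions $G$ of the next $j+m$ steps with $\mathbb E[G\mid X]=0$. The *learnable bridge functions* are the linear combinations of their slices $G(w\,\cdot)$, where $|w|=j$. They form the orthogonal complement of
$$\mathcal K=\{p:\ e_w\otimes p\in\operatorname{range}Q\ \text{ for all words }w\text{ of length }j\}. \tag{4}$$

For the rest of Section 4, $\mathcal K$ is given by (4).

**Theorem 1 (Identification formula).** *Let $E$ be $m$-bridgeable with fewer than $\ell^j$ states, and let the behavior policy be arbitrary. Then $\mathcal K\subseteq\mathcal N_m$, so every invariant bridge function is learnable. If coverage holds, then (3) holds for words of every length.*

Our main theorem shows that bridgeability is also necessary, and that coverage almost always holds.

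**Theorem 2 (Complete characterization).** *Let $E$ have full support and at most $d$ states.*

1. *Suppose $E$ is bridgeable and $L\ge4d+1$. Take $m=j=d$ and $t=2d+1$, and let $X$ be the log before time $t$. For almost every behavior policy, $\mathcal K=\mathcal N_m$ and coverage holds. Every bridgeable environment with at most $d$ states that fits the logs then satisfies (3) and is equivalent to $E$.*
2. *Suppose $E$ is not bridgeable. For every $L$ and every positive behavior policy, some inequivalent environment with the same matrices $M_{ay}$ fits the logs. It can be chosen to change $J(\pi)$ for any given $\pi$ whose value function has no invariant bridge function.*
3. *Suppose $E$ is not bridgeable and $L\ge4d+1$. For almost every behavior policy, no bridgeable environment with at most $d$ states fits the logs.*

Part 2 shows that no weaker assumption on the dynamics can work. Take any class of full-support environments that leaves the initial law free. If each member is identified under at least one positive behavior policy, then each member is bridgeable. Part 3 shows that, given the bound $d$, bridgeability need not be taken on faith: for almost every behavior policy, the log law refutes it when it is false.

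We next determine how common bridgeability is.

**Theorem 3 (Sharp threshold).** *Fix $d,k,\ell\ge2$. The following holds for Lebesgue-almost every environment with $d$ states, and also for almost every factorized one.*

1. *If $(k-1)(d-1)<k(\ell-1)$, the environment is $2$-bridgeable. For $L\ge9$ and almost every behavior policy, every environment with at most $d$ states that fits the logs is equivalent to it. Formula (3) holds with $m=j=2$, $t=5$ and $X$ the log before time $t$.*
2. *If $(k-1)(d-1)\ge k(\ell-1)$, then for every $L$ and every positive behavior policy, all sufficiently close environments fit the logs. If $r$ is a nonconstant function of the output, no policy has an identified value.*

The two sides of the threshold have a simple meaning. The left side counts the ways to couple actions with hidden states while keeping both marginals fixed. The right side counts the output probabilities available to detect such a coupling. With two actions the condition reads $d\le2\ell-2$. With at least $\ell$ actions it reads $d\le\ell$.

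### 4.2 Estimation

Let $\Gamma$ be the vertical stack of the matrices $(I-QQ^+)(e_w\otimes I)$ over words of length $j$. Then $\mathcal K=\ker\Gamma$ and $\Pi=\Gamma^+\Gamma$. Let $\sigma\in(0,1]$ be a lower bound on the nonzero singular values of $Q$, $\Gamma$ and all $\Pi P_a$.

Given $n$ independent logs, replace probabilities by frequencies and compute $\widehat\Gamma$, $\widehat\Pi$ and $\widehat B_{ay}$ in turn. Whenever a matrix is to be pseudoinverted, first set its singular values below $\sigma/2$ to zero. For a truncation horizon $H\ge1$, define
$$\widehat J(\pi)=\sum_{1\le|w|\le H}\gamma^{|w|-1}\,r(w)\,\pi(w)\,\mathbf 1^\top\widehat B_w\widehat\Pi\widehat p_0 ,$$
where $r(w)$ is the reward of the last step of $w$. The procedure never fits a model of the behavior policy.

### 4.3 Theoretical Results for the Spectral Estimator

Write $K=(k\ell)^{j+m}$ and $\eta=\big(1+\sqrt{\log(2/\delta)}\big)/\sqrt n$.

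**Theorem 4 (Uniform convergence rate).** *Suppose $E$ is $m$-bridgeable, $\mathcal K=\mathcal N_m$ and coverage holds. There is a universal constant $C$ such that, if $CH\ell\sqrt K\,\eta\le\sigma^5$, then with probability at least $1-\delta$,*
$$\sup_\pi|\widehat J(\pi)-J(\pi)|\le\frac{C\ell K\,\eta}{\sigma^5(1-\gamma)^2}+\frac{\gamma^H}{1-\gamma}.$$

The supremum is over all history-dependent policies, so a maximizer of $\widehat J$ is near-optimal. Taking $H=\lceil\log n/(1-\gamma)\rceil$ gives the root-$n$ rate. The hypotheses hold for almost every behavior policy in Theorems 2(1) and 3(1). In the latter case $K=(k\ell)^4$, and the matrices $\widehat B_{ay}$ are computed in polynomial time. We have not optimized the powers of $K$ and $\sigma$.

The next result shows that neither "almost every" nor a dependence on the behavior policy can be removed.

**Proposition 2 (Memoryless behavior policies are exceptional).** *Let $E$ have at least two states, strictly positive $\nu$ and $M$, and injective $U_a$. Fix $L$, a positive table $\pi_0(a\mid s)$ and any table $\pi_1(a\mid h,s)$. There are a constant $c>0$, a reward and a target policy with the following property.*

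*For all $n$ and $\theta\in[0,\frac12]$, consider $E$ with the table $(1-\theta)\pi_0+\theta\pi_1$. There is a second instance, with a $1$-bridgeable environment on the same states, such that every estimator has error at least $c\min\{1,1/(\theta\sqrt n)\}$ with probability at least $1/4$ in one of the two instances.*

The case $\theta=0$ is the kind of behavior policy studied by Shi et al. (2022). Our results therefore complement theirs. When the behavior policy is memoryless, prior knowledge about it is indispensable. When it varies enough with the past, such knowledge is unnecessary.

## 5 OPE in Continuous Spaces

Invariant bridges can also be combined with the minimax approach of Uehara et al. (2020) and Shi et al. (2022). Here we prove sufficiency only.

Let the states and outputs lie in standard Borel spaces. We observe $n$ independent copies of $(X,A,Y,A^+,Y^+)$, which are two consecutive steps and any summary of their past. The hidden states are $S$ and $S^+$. A target policy $\pi(a\mid y)$ uses the last output and takes over at the second step. Let $J$ be its value, $q^\pi$ its Q-function, and $\mu$ its unnormalized discounted state–action occupancy measure.

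A *value bridge* is a family $\psi=(g_a,f_a)_a$ of bounded functions such that, for all $s,a,b$,
$$\mathbb E[g_a(b,Y)\mid s,b]=q^\pi(s,a),\qquad \mathbb E[f_a(b,Y)\mid s,b]=\mathbb E[q^\pi(S^+,a)\mid s,b].$$
A *weight bridge* is a family $u=(u_\circ,(u_a)_a)$ of bounded functions of $(X,A)$ such that $\mathbb E[u_\circ\,\phi(S,A)]=\int\phi\,d\mu$ for all bounded $\phi$, and
$$\mathbb E[u_a\mid S,A]=0,\qquad \mathbb E[u_a+(1+\gamma u_\circ)\pi(a\mid Y)\mid S^+,A^+]=0\ \text{ on }\{A^+\ne a\}.$$
Both exist in Example 1, where the contrasts $c_1-c_2$ supply the $u_a$.

For arbitrary bounded $\psi$ and $u$, put $V_\psi=\sum_a\pi(a\mid Y)g_a(A^+,Y^+)$ and
$$\Lambda(\psi,u)=u_\circ\{r(A,Y)+\gamma V_\psi-g_A(A,Y)\}+\sum_au_a\{g_a(A^+,Y^+)-f_a(A,Y)\}.$$

**Theorem 5 (Double robustness and minimax learning).** *If $\psi$ is a value bridge or $u$ is a weight bridge, then $J=\mathbb E[V_\psi+\Lambda(\psi,u)]$.*

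*Suppose finite classes $\mathcal G$ and $\mathcal U$ contain a value bridge and a weight bridge, respectively, and $|V_\psi|,|\Lambda|\le C$ on them. Let $\widehat\psi$ minimize $\max_{u\in\mathcal U}|\mathbb E_n\Lambda(\psi,u)|$ over $\mathcal G$, where $\mathbb E_n$ is the sample mean. With probability at least $1-\delta$,*
$$|\mathbb E_nV_{\widehat\psi}-J|\le3C\sqrt{2\log(4|\mathcal G||\mathcal U|/\delta)/n}.$$

## 6 Conclusion

In finite POMDPs with full support, invariant bridge functions characterize when OPE is possible without restricting the information used by the behavior policy. For generic POMDPs, the characterization reduces to one inequality between the numbers of states, actions and outputs. Three questions remain open: necessity in continuous spaces, the optimal dependence on $\sigma$, and how far the identified set shrinks above the threshold as $L\to\infty$.

## Appendix A: Omitted Proofs

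### A.1 Proof of Lemma 1

Regard a flow of depth zero as a vector $x$ with root $x$ and trace $\mathbf 1^\top x$. This gives the case $m=0$.

A flow of depth $m+1$ consists of arbitrary vectors $z_a$ and, for each $(a,y)$, an arbitrary flow of depth $m$ with root $M_{ay}z_a$. Let $g$ be an invariant bridge function for $f$. By (F4), each slice $g(ay\,\cdot)$ annihilates $\mathcal N_m$. Its pairing with a trace is therefore a linear function of the root, so it is a bridge for some $f_{ay}\in\mathcal W_m$. The bridge identity becomes
$$f^\top\sum_az_a=\sum_{a,y}f_{ay}^\top M_{ay}z_a\quad\text{for all }(z_a).$$
This says that $f=\sum_yM_{ay}^\top f_{ay}$ for every $a$. Conversely, such representations of $f$ define a bridge slice by slice. This proves the recursion.

Since $\sum_yM_{ay}^\top\mathbf 1=\mathbf 1$, we have $\mathcal W_0\subseteq\mathcal W_1$. The recursion is monotone, so the spaces increase and stabilize within $|\mathcal S|-1$ steps. They lie in $\mathcal V$ because every $M_{ay}^\top$ preserves $\mathcal V$.

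Finally, a linear functional factors through the trace map exactly when it vanishes on the kernel of that map. Hence
$$f\in\mathcal W_m\iff f^\top x=0\ \text{ for every root }x\text{ of a depth-}m\text{ flow with zero trace}. \tag{5}$$
The last claim follows. ∎

### A.2 Proofs of Proposition 1 and Theorem 1

Write $x\equiv x'$ if $x-x'\in\mathcal V^\perp$, that is, if $\mathbf 1^\top M_wx=\mathbf 1^\top M_wx'$ for all $w$. Every $M_{ay}$ preserves this relation.

Let $E$ be $m$-bridgeable. By Lemma 1, a trace $p\in\mathcal L_m$ determines its root $\rho(p)$ up to $\equiv$, and $\rho$ is linear. Its kernel is $\mathcal N_m$: if the root is equivalent to zero, we can subtract the flow in (F5), whose trace is zero.

**Lemma 2.** *Let $E$ be $m$-bridgeable and let $\mathcal K$ be any subspace of $\mathcal N_m$. Then coverage implies (3).*

*Proof.* Since $p-\Pi p\in\mathcal N_m$, the projector $\Pi$ maps $\mathcal L_m$ into itself and preserves $\rho$. For any vector $v$, put $c=(\Pi P_a)^+v$. By (1),
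$$B_{ay}v=\Pi P_{ay}c\in\mathcal L_m,\qquad \rho(B_{ay}v)\equiv M_{ay}Z_ac. \tag{6}$$
If $v$ lies in the range of $\Pi P_a$, then $v=\Pi P_ac$ and $\rho(v)\equiv Z_ac$. In that case $\rho(B_{ay}v)\equiv M_{ay}\rho(v)$.

Coverage places $\Pi p_0$ and every $B_{ay}v$ in the range of every $\Pi P_b$. Induction on $|w|$ therefore gives $\rho(B_w\Pi p_0)\equiv M_w\nu$. Summing entries proves (3). ∎

*Proof of Proposition 1.* Injectivity of the $U_a$ makes $E$ $1$-bridgeable. We showed before (2) that $\mathcal K\subseteq\mathcal N_1$. Apply Lemma 2. ∎

*Proof of Theorem 1.* By Lemma 2, it suffices to show that $\mathcal K\subseteq\mathcal N_m$. Let $p\in\mathcal K$. By (F1), the range of $Q$ lies in $\mathcal L_{j+m}$, so (F3) gives $p\in\mathcal L_m$. Suppose that $x=\rho(p)\not\equiv0$.

Fix an action $a$, and let $\Omega$ be the set of $\ell^j$ words of length $j$ that use only $a$. For each $w\in\Omega$, choose a flow $z^w$ with trace $e_w\otimes p$, and call its root $x_w$.

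Let $h$ be a proper prefix of a word in $\Omega$, and let $b\ne a$. The branch of $z^w$ at $(h,b)$ is a flow of depth greater than $m$, with root $z^w(h,b)$ and zero trace. By Lemma 1, $z^w(h,b)\equiv0$. Thus $z^w(h,a)$ is equivalent to the root of the flow below $h$.

By induction, the root below any $w'\in\Omega$ is equivalent to $M_{w'}x_w$. The trace below $w'$ is $p$ if $w'=w$ and zero otherwise. Therefore
$$M_{w'}x_w\equiv\mathbf 1\{w'=w\}\,x\qquad(w,w'\in\Omega).$$
If $\sum_w\alpha_wx_w=0$, applying $M_{w'}$ gives $\alpha_{w'}x\equiv0$, so $\alpha_{w'}=0$. We have found $\ell^j$ independent vectors in $\mathbb R^{\mathcal S}$, a contradiction. ∎

### A.3 Proof of Theorem 2

**Lemma 3.** *Let $E$ have full support and fewer than $\ell^j$ states. It need not be bridgeable. Let $t=j+m+1$ and $L\ge t+j+m$, and let $X$ be the log before time $t$. For almost every behavior policy, every $Z_a$ is onto and $\mathcal N_m\subseteq\mathcal K$. Consequently*
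$$\mathcal L_m=\operatorname{range}P_a+\mathcal N_m\subseteq\operatorname{range}P_a+\mathcal K\quad\text{for every }a, \tag{7}$$
*and coverage holds.*

*Proof.* Fix any positive table for the steps before $t$. Then $x(h)=\Pr(X=h,S_t=\cdot)$ is strictly positive for every history $h$ of length $t$. There are at least $4K$ such histories, where $K=(k\ell)^{j+m}>|\mathcal S|$. The tables below different histories are disjoint sets of parameters. Draw them independently and uniformly. By Fubini's theorem, it suffices to prove the claims with probability one.

Column $h$ of $Z_a$ is the entrywise product of $\pi^b(a\mid h,\cdot)$ and $x(h)$. These columns are independent and have densities on $\mathbb R^{\mathcal S}$. Hence $Z_a$ is onto almost surely.

Column $q_h$ of $Q$ is a polynomial function of the table below $h$. The traces of flows with root $x(h)$ form a translate of $\mathcal N_{j+m}$. The strictly positive flows form a nonempty relatively open subset of the flows with this root, and each is generated by a table. The possible values of $q_h$ therefore include a nonempty relatively open subset of that translate.

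Choose at most $|\mathcal S|$ histories whose vectors $x(h)$ span all the others, and condition on their tables. For each remaining $h$, subtract from $q_h$ a combination of the chosen columns that cancels its root. This gives at least $K$ independent random vectors in $\mathcal N_{j+m}\cap\operatorname{range}Q$.

Each of them lies in a given proper subspace of $\mathcal N_{j+m}$ with probability zero, because this would force a nonzero polynomial to vanish. Since $\dim\mathcal N_{j+m}\le K$, they span $\mathcal N_{j+m}$ almost surely. By (F4), $e_w\otimes\mathcal N_m\subseteq\operatorname{range}Q$ for every $|w|=j$. Thus $\mathcal N_m\subseteq\mathcal K$.

Equation (7) follows from (1) and the surjectivity of $Z_a$. Applying $\Pi$ to (7) gives coverage. ∎

*Part 1.* A bridgeable environment with at most $d$ states is $d$-bridgeable, and $d<\ell^d$. Lemma 3 and Theorem 1 give coverage and $\mathcal K=\mathcal N_m$. The space $\mathcal K$, coverage and the right side of (3) depend only on the log law. Theorem 1 therefore gives the same $p^{\rm do}$ for every bridgeable environment with at most $d$ states that fits.

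*Part 2.* Let $f\in\mathcal V$ have no invariant bridge function. By (5), some flow $\zeta$ of depth $L$ has zero trace and a root $x$ with $f^\top x\ne0$. The zero trace implies $\mathbf 1^\top x=0$.

Let $z$ be the true flow, which is strictly positive. For small $\varepsilon\ne0$, the flow $z+\varepsilon\zeta$ is positive and has the same trace. By (F1), the environment with initial law $\nu+\varepsilon x$ fits the logs. It is inequivalent to $E$ because $x\notin\mathcal V^\perp$. If $f$ is the value function of $\pi$, then $J(\pi)$ changes by $\varepsilon f^\top x$.

*Part 3.* Take $m=j=d$ and a behavior policy as in Lemma 3. Suppose a bridgeable environment $E'$ with at most $d$ states fits, and mark its objects by primes. Lemma 3 for $E$ and Theorem 1 for $E'$ give
$$\mathcal N_m\subseteq\mathcal K\subseteq\mathcal N_m'.$$
Let $p$ be the trace of an $E$-flow of depth $m$ with root $x$. For any action $a$, choose $c$ with $Z_ac=x$. Then $p-P_ac\in\mathcal N_m\subseteq\mathcal N'_m$. Hence $p\in\mathcal L_m'$, and $\rho'(p)$ is equivalent in $E'$ to $Z'_ac$.

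We claim that, for every such pair $(p,x)$ and every word $w$,
$$\mathbf 1^\top M_wx=\mathbf 1^\top M'_w\,\rho'(p).$$
For the empty word, both sides equal $\mathbf 1^\top p$. For $w=ay\tilde w$, choose $c$ as above for this action $a$. The vector $P_{ay}c$ is the trace of an $E$-flow with root $M_{ay}x$. Its root in $E'$ is equivalent to $M'_{ay}\rho'(p)$. The induction hypothesis for $\tilde w$ proves the claim.

Taking $p=0$ shows that every $E$-flow of depth $m$ with zero trace has its root in $\mathcal V^\perp$. By Lemma 1, $E$ is bridgeable, a contradiction. ∎

### A.4 Proof of Theorem 3

Almost every environment has full support. In each part below, we need a matrix with polynomial entries in the parameters to attain a certain rank. The stochastic parameters have nonempty interior in the affine space defined by the normalization constraints. It therefore suffices to find one point of that affine space, possibly with negative entries, where the rank is attained. Our points are factorized, so they serve for both parametrizations.

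When $e=d-\ell>0$, we use the following construction. Let $O$ be the $0$–$1$ matrix of a surjection from states to outputs. Its kernel is an $e$-dimensional subspace of $\mathbf 1^\perp$. Given any $e$-dimensional subspaces $\mathcal C_a\subseteq\mathbf 1^\perp$, choose invertible matrices $T_a$ with $\mathbf 1^\top T_a=\mathbf 1^\top$ and $T_a\mathcal C_a=\ker O$. Then $U_a=OT_a$ is onto and has kernel $\mathcal C_a$.

*Part 1.* The hypothesis is equivalent to $k(d-\ell)\le d-2$, and it implies $d\le2\ell-2<\ell^2$. A flow of depth two is freely parametrized by the vectors $z(\emptyset,a)$ and by $z(ay,b)$ for all but one action $b$. These flows thus form a space of dimension
$$d\{k+k\ell(k-1)\}. \tag{8}$$
In these coordinates the trace map has polynomial entries. We show that it is generically injective.

If $d\le\ell$, take $T_a=I$ and an injective $O$. Then every $U_a$ is injective, and so is the trace map.

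If $d>\ell$, take a surjection whose fibers have at most two states, and a vector $f$ with distinct entries. Since $ke\le d-2$, we can choose the $\mathcal C_a$ to be linearly independent subspaces of $\{\mathbf 1,f\}^\perp$. Consider a flow with zero trace. Then $z(ay,b)\in\mathcal C_b$ for all $a,y,b$. Hence
$$M_{ay}z(\emptyset,a)=\sum_bz(ay,b)$$
is orthogonal to $\mathbf 1$ and $f$. It is also supported on at most two states, so it vanishes. Summing over $y$ gives $T_az(\emptyset,a)=0$, so $z(\emptyset,a)=0$. Independence of the $\mathcal C_b$ gives $z(ay,b)=0$.

Thus the trace map is injective for almost every $E$. Such an $E$ is $2$-bridgeable, and $\dim\mathcal L_2$ equals (8). Apply Lemma 3 with $m=j=2$.

Let $E'$ be any environment with at most $d$ states that fits the logs. By (1) and (F3), both $\operatorname{range}P_a$ and $\mathcal K$ lie in $\mathcal L_2'$. Equation (7) gives $\mathcal L_2\subseteq\mathcal L_2'$. The depth-two flows of $E'$ form a space of dimension at most (8), so its trace map must also be injective. Hence $E'$ is $2$-bridgeable. Theorem 1 now gives (3) for both environments.

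*Part 2.* Now $ke\ge d-1$, so $e>0$. Consider the map
$$\Phi_M:(z_a)_a\mapsto\Big(\sum_az_a,\ (U_az_a)_a\Big),$$
whose values lie in $\mathcal H=\{(x,p):\mathbf 1^\top x=\mathbf 1^\top p\}$. In the construction above, choose the $\mathcal C_a$ to span $\mathbf 1^\perp$. Given $(x,p)\in\mathcal H$, first solve $U_az_a=p_a$. The remainder $x-\sum_az_a$ lies in $\mathbf 1^\perp$ and can be distributed among the $\mathcal C_a$. Thus $\Phi_M$ is onto $\mathcal H$ at this point, and hence for almost every environment.

Fix such an environment. Let $z$ be the true flow and $P(h)$ the probability of the logged prefix $h$. For $M'$ near $M$, the map $\Phi_{M'}$ is onto $\mathcal H$, and its pseudoinverse is continuous in $M'$. Starting from $x'(\emptyset)=\nu'$, define recursively
$$z'(h,\cdot)=z(h,\cdot)+\Phi_{M'}^+\Big[\big(x'(h),(P(hay))_{a,y}\big)-\Phi_{M'}z(h,\cdot)\Big],\qquad x'(hay)=M'_{ay}z'(h,a).$$
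If $\mathbf 1^\top x'(h)=P(h)$, the bracket lies in $\mathcal H$. Then $\sum_az'(h,a)=x'(h)$ and $\mathbf 1^\top x'(hay)=P(hay)$. By induction, $z'$ is a flow for $M'$ with root $\nu'$ whose trace is the log law.

The flow $z'$ is continuous in $(M',\nu')$ and equals $z>0$ at $(M,\nu)$. It is therefore positive on a neighborhood. By (F1), every environment in that neighborhood fits.

Finally, fix $\pi$ and let $y^*$ maximize $r$. Put
$$M^\lambda_{ay}=(1-\lambda)M_{ay}+\lambda\,\mathbf 1\{y=y^*\}\sum_{y'}M_{ay'}.$$
This environment is factorized if $M$ is. The expected reward at time $i$ is a polynomial in $\lambda$, bounded in modulus by $(|\lambda|+|1-\lambda|)^{i+1}$ for complex $\lambda$. Hence the value $J_\lambda(\pi)$ is analytic on the ellipse $|\lambda|+|1-\lambda|<1/\gamma$, which contains $[0,1]$. Full support gives $J_0(\pi)<r(y^*)/(1-\gamma)=J_1(\pi)$. So $J_\lambda(\pi)$ is nonconstant on every interval $[0,\varepsilon]$, and $J(\pi)$ is not identified. ∎

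### A.5 Proof of Theorem 4

Unmarked norms are Euclidean or spectral, and $\lesssim$ hides universal constants.

**Sampling error.** An empirical distribution has expected Euclidean error at most $n^{-1/2}$. Changing one sample changes this error by at most $\sqrt2/n$. By McDiarmid's inequality, with probability at least $1-\delta$,
$$\|\widehat Q-Q\|_F\le\eta,\qquad\|\widehat p_0-p_0\|\le\eta .$$
We work on this event. Each $P_a$ and $P_{ay}$ has norm at most one and is obtained by summing disjoint groups of rows of $Q$. Its error is therefore at most $\sqrt K\eta$.

**Perturbation.** We use the following standard bounds (Wedin, 1973). If $A$ and $\widetilde A$ have equal rank, then
$$\|\widetilde A^+-A^+\|\le2\|\widetilde A^+\|\,\|A^+\|\,\|\widetilde A-A\|,$$
and the projectors onto their ranges, or onto their row spaces, differ by at most $\|A^+\|\,\|\widetilde A-A\|$.

Suppose the nonzero singular values of $A$ are at least $\sigma$, and $\|\widehat A-A\|\le\varepsilon<\sigma/2$. By Weyl's inequality, thresholding $\widehat A$ gives a matrix of the correct rank within $2\varepsilon$ of $A$. Its projectors then have error at most $2\varepsilon/\sigma$, and its pseudoinverse has error at most $8\varepsilon/\sigma^2$.

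The hypothesis on $\eta$ lets us apply this successively to $Q$, $\Gamma$ and $\Pi P_a$. We obtain $\|\widehat\Gamma-\Gamma\|\lesssim\sqrt K\eta/\sigma$, then $\|\widehat\Pi-\Pi\|\lesssim\sqrt K\eta/\sigma^2$, and finally
$$\Delta:=\max\Big\{\max_{a,y}\|\widehat B_{ay}-B_{ay}\|,\ \|\widehat\Pi\widehat p_0-\Pi p_0\|\Big\}\lesssim\frac{\sqrt K\eta}{\sigma^4}.$$

**Stability.** Let $v\in\Pi\mathcal L_m$ have root $x$, and let $p$ be the trace of the flow (F5) with this root. Then $v-p\in\mathcal N_m=\mathcal K$, so $v=\Pi p$ and $\|v\|\le\|p\|_1\le\|x\|_1$.

Now let $v$ be arbitrary and let $w$ start with action $a$. Put $c=(\Pi P_a)^+v$. By (6) and the induction after it, $B_wv$ lies in $\Pi\mathcal L_m$ and has root equivalent to $M_wZ_ac$. Thus $\|B_wv\|\le\mathbf 1^\top M_w|Z_ac|$. The entries of $Z_a$ sum to at most one, so $\|Z_ac\|_1\le\|c\|_\infty\le\|v\|/\sigma$. Summing over words gives, for every policy and every $i\ge0$,
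$$\sum_{|w|=i}\pi(w)\|B_wv\|\le\frac{\|v\|}{\sigma},\qquad\sum_{|w|=i}\pi(w)\|B_w\Pi p_0\|\le1. \tag{9}$$
The second bound uses the root $M_w\nu$.

**Propagation.** Put $v_w=B_w\Pi p_0$ and $\widehat v_w=\widehat B_w\widehat\Pi\widehat p_0$, and let $e_i=\sup_\pi\sum_{|w|=i}\pi(w)\|\widehat v_w-v_w\|$. We have the telescoping identity
$$\widehat v_w-v_w=B_w(\widehat v_\emptyset-v_\emptyset)+\sum_{w=h\,ay\,h'}B_{h'}(\widehat B_{ay}-B_{ay})\,\widehat v_h .$$
Apply (9) to the continuation of $\pi$ after each prefix. With $\beta=\ell\Delta/\sigma$, this gives
$$e_i\le\beta\Big\{1+\sum_{i'<i}(1+e_{i'})\Big\}.$$
By induction, $1+e_i\le(1+\beta)^{i+1}$. The hypothesis ensures $(H+1)\beta\le1$, so $e_i\le2(i+1)\beta$ for $i\le H$. Since $|\mathbf 1^\top v|\le\sqrt K\|v\|$,
$$|\widehat J(\pi)-J(\pi)|\le\sqrt K\sum_{i=1}^H\gamma^{i-1}e_i+\frac{\gamma^H}{1-\gamma}\le\frac{4\sqrt K\beta}{(1-\gamma)^2}+\frac{\gamma^H}{1-\gamma}.$$
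Substituting the bound on $\Delta$ completes the proof. ∎

### A.6 Proof of Proposition 2

Fix an action $a^*$ and a nonzero $v\in\mathbf 1^\perp$. Put
$$R_a=I+\varepsilon\,\mathbf 1\{a=a^*\}\,v\mathbf 1^\top,\qquad R=\sum_aR_a\operatorname{diag}(\pi_0(a\mid\cdot)).$$
These matrices preserve sums of entries. For small $\varepsilon\ge0$, the parameters $M'_{ay}=RM_{ay}R_a^{-1}$ and $\nu'=R\nu$ define an environment $E_\varepsilon$. It is $1$-bridgeable because $U'_a=U_aR_a^{-1}$ is injective.

Let $z$ be the flow of $\pi_0$ in $E$. Since $\pi_0$ is memoryless, $\sum_bR_bz(hay,b)=RM_{ay}z(h,a)$. Hence $z'(h,a)=R_az(h,a)$ is a flow of $E_\varepsilon$ with root $\nu'$ and the same trace as $z$. It is positive for small $\varepsilon$. Its table $\pi_0^\varepsilon$ is smooth in $\varepsilon$ and equals $\pi_0$ at $\varepsilon=0$.

For $a\ne a^*$, the law of the first output under the imposed action $a$ changes by $\varepsilon\Pr_{\pi_0}(A_0=a^*)\,U_av$. Choose $y$ with $(U_av)_y\ne0$. Reward only $a^*$, and let the target policy always play $a$, except that it plays $a^*$ at time one if $Y_0=y$. Its value is $\gamma\,p^{\rm do}(ay)$, which changes by a nonzero constant times $\varepsilon$.

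Compare $E$ under $(1-\theta)\pi_0+\theta\pi_1$ with $E_\varepsilon$ under $(1-\theta)\pi_0^\varepsilon+\theta\pi_1$. The difference of their log laws is smooth in $(\varepsilon,\theta)$ and vanishes when either argument is zero. It is therefore $O(\varepsilon\theta)$. The probability of every log is bounded away from zero, so the Kullback–Leibler divergence for $n$ logs is $O(n\varepsilon^2\theta^2)$.

Take $\varepsilon$ to be a small constant times $\min\{1,1/(\theta\sqrt n)\}$. By Pinsker's inequality, the total variation distance is at most $1/2$. Le Cam's two-point argument gives the claim. ∎

### A.7 Proof of Theorem 5

Suppose $\psi$ is a value bridge. Then $\mathbb EV_\psi=J$. Every expression in braces in $\Lambda$ has mean zero given $(X,S,A)$, so $\mathbb E\Lambda(\psi,u)=0$ for every $u$.

Now suppose $u$ is a weight bridge and $\psi$ is arbitrary. Put
$$G_a(s,b)=\mathbb E[g_a(b,Y)\mid s,b],\qquad q(s,a)=G_a(s,a),\qquad D_a=G_a(S^+,A^+)-q(S^+,a).$$
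Note that $D_a=0$ on $\{A^+=a\}$. Let $\mathcal T$ be the Bellman operator of $\pi$. Telescoping along the target policy gives
$$J=\mathbb E\sum_a\pi(a\mid Y)\,q(S^+,a)+\int(\mathcal Tq-q)\,d\mu .$$
Given everything up to $(S^+,A^+)$, the mean of $V_\psi$ is $\sum_a\pi(a\mid Y)\{q(S^+,a)+D_a\}$. The defining property of $u_\circ$ therefore yields
$$\mathbb E\big[V_\psi+u_\circ\{r(A,Y)+\gamma V_\psi-g_A(A,Y)\}\big]=J+\sum_a\mathbb E[(1+\gamma u_\circ)\pi(a\mid Y)D_a].$$
The mean of $q(S^+,a)-f_a(A,Y)$ given $(X,S,A)$ depends only on $(S,A)$, and $\mathbb E[u_a\mid S,A]=0$. Hence
$$\mathbb E[u_a\{g_a(A^+,Y^+)-f_a(A,Y)\}]=\mathbb E[u_aD_a]=-\mathbb E[(1+\gamma u_\circ)\pi(a\mid Y)D_a].$$
Summing over $a$ and adding to the previous display proves the identity.

For the error bound, put $\varepsilon=C\sqrt{2\log(4|\mathcal G||\mathcal U|/\delta)/n}$. By Hoeffding's inequality, with probability at least $1-\delta$, the sample means of all $V_\psi$ and $\Lambda(\psi,u)$ are within $\varepsilon$ of their expectations. The value bridge then has objective at most $\varepsilon$, and so does $\widehat\psi$. For the weight bridge $u$, the identity gives
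$$|J-\mathbb EV_{\widehat\psi}|=|\mathbb E\Lambda(\widehat\psi,u)|\le2\varepsilon,$$
where $\widehat\psi$ is held fixed in the expectations. Replacing $\mathbb EV_{\widehat\psi}$ by its sample mean adds at most $\varepsilon$. ∎
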